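\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Th}{Theorem}[section]
\newtheorem{lem}[Th]{Lemma}
\newtheorem{cor}[Th]{Corollary}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Inverse square root with several magic constants -- optimal errors and a barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the fast inverse square root algorithm when its initial approximation (seed) is computed from the input with $n$ different magic constants. In exact arithmetic, over all positive inputs, we find for every $n$ the least maximal relative error of a linear combination of the seeds, and the exact convergence rate of polynomial corrections built from them. Two constants lower the optimal error of the zeroth approximation from $2.94\%$ to $0.996\%$. No polynomial with nonnegative coefficients in the input and in any number of seeds does better. We also give a single-precision code with three multiplications whose relative error on positive normal inputs is below $1.87\cdot10^{-4}$.
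\end{abstract}

\section{Introduction}

The function $1/\sqrt{x}$ is needed whenever vectors are normalized. A popular way of computing it without a table starts from the instruction \texttt{R-(i>{}>1)}, where \texttt{i} holds the bits of $x$ and $R$ is a ``magic constant''. The result, read as a floating-point number, will be called a \emph{seed}. It is then improved by Newton-Raphson corrections \cite{Blinn,Lomont}.

A second seed costs only one more integer subtraction. We therefore ask: \emph{how much accuracy can be gained from $n$ magic constants?} The following \textbf{C} code, called \textit{InvSqrtSum} below, is the simplest example.

\begin{tabbing}
0000\=000\=000\=\kill
\>\textit{1.}\>\textbf{float} InvSqrtSum(\textbf{float} x)\{\\
\>\textit{2.}\>\>\textbf{int} i = (*(\textbf{int}*)\&x) $>>$ 1;\\
\>\textit{3.}\>\>\textbf{int} j = 0x5E680000 - i;\\
\>\textit{4.}\>\>\textbf{int} k = 0x5EA80000 - i;\\
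\>\textit{5.}\>\>\textbf{float} y = *(\textbf{float}*)\&j + *(\textbf{float}*)\&k;\\
\>\textit{6.}\>\>\textbf{return} y*(1.890115f - x*y*y);\\
\>\textit{7.}\>\}
\end{tabbing}
Lines \textit{3} and \textit{4} produce two seeds, line \textit{5} adds them, and line \textit{6} is a modified Newton-Raphson correction. We will prove that the relative error is below $1.87\cdot10^{-4}$ for all positive normal inputs. The best correction $y(c_0-c_1xy^2)$ of a single seed has error $6.50\cdot10^{-4}$ \cite{WMC,Day}. Both use five floating-point operations. In \textit{InvSqrtSum} one multiplication is replaced by an addition, and there is one more integer subtraction.

The case $n=1$ is well understood. Moroz, Walczyk, Hrynchyshyn, Holimath and Cie\'sli\'nski \cite{Moroz} described the seed as a piecewise linear function and derived optimal values of $R$. The coefficients of the corrections were optimized analytically in \cite{WMC}. Day \cite{Day} found optimal constants for all negative rational powers of $x$ and corrections of any degree, and his paper surveys the earlier numerical searches. More than one constant appears in \cite{Two}, where the second constant saves a multiplication, and in \cite{Switch}, where the constant is switched according to the interval containing $x$. For the exponential function, combining two bit-level approximations so that their errors partly cancel is programming folklore. We know of no optimality results for combinations of seeds.

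Our answer has three parts. They concern the maximal relative error over all $x>0$ in exact arithmetic, with all seeds computed directly from $x$.
\begin{itemize}
\item We find an optimal linear combination of $n$ seeds for every $n\ge2$ (Theorem~\ref{linear}). The second constant divides the error by almost three, while the third, fifth, seventh, \dots\ give nothing.
\item We find the exact convergence rate of polynomial corrections in $n$ seeds (Theorem~\ref{rate}). The second constant raises it from $5.09$ to $10.60$ bits per degree.
\item With floating-point additions, multiplications and nonnegative constants, no number of seeds is better than two. This remains true if seeds for arbitrary negative powers of $x$ are admitted (Theorem~\ref{barrier}). One floating-point subtraction removes this barrier, even when no multiplication is allowed (Theorem~\ref{adders}).
\end{itemize}

\section{Preliminaries}

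Let
\begin{equation}
\varphi(u)=2^{\lfloor u\rfloor}\bigl(1+u-\lfloor u\rfloor\bigr),\qquad u\in\mathbb R .
\end{equation}
This function is increasing, convex and piecewise linear, and $\varphi(u+1)=2\varphi(u)$. Throughout the paper $x$ and $u$ are related by $x=\varphi(u)$. In particular,
\begin{equation}\label{ux}
u=2x-2\ \text{ on }[\tfrac12,1],\qquad u=x-1\ \text{ on }[1,2],\qquad u=\tfrac12x\ \text{ on }[2,4].
\end{equation}
The bits of a positive normal number $x$ of type \textbf{float} form the integer $I_x=2^{23}(127+u)$. Hence $R-I_x/2$ encodes the number
\begin{equation}\label{seed}
y_\tau(u)=\varphi\Bigl(\frac{\tau-u}{2}\Bigr),\qquad\text{where}\quad R=2^{22}(381+\tau).
\end{equation}
For odd $I_x$ the shift discards one bit, which changes the result by a factor of at most $\exp(2^{-24})$. As in \cite{Day}, we neglect this bit and all round-off errors, and we let $x>0$ and $\tau$ be real. The only exception is Theorem~\ref{code}. Note that
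\begin{equation}\label{scaling}
y_\tau(u+2)=\tfrac12\,y_\tau(u),\qquad y_{\tau+2k}=2^k y_\tau\quad(k\in\mathbb Z).
\end{equation}

For an approximation $S=S(u)$ of $1/\sqrt x$ we put
\begin{equation}
\delta(S)=\sup_{x>0}\bigl|\sqrt x\,S-1\bigr|,\qquad
\kappa(S)=\frac{\sup xS^2}{\inf xS^2}.
\end{equation}
If $\delta(S)<1$, then $S$ is positive. For positive $S$ with finite $\kappa(S)$,
\begin{equation}\label{epskappa}
\min_{c>0}\delta(cS)=\eps(\kappa(S)),\qquad\text{where}\quad
\eps(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\end{equation}
For one seed it is known that $\min_\tau\kappa(y_\tau)=9/8$ \cite{Day}.

We will often use the following fact. For $\alpha,\beta>0$ the function $\sqrt x\,(\alpha-\beta x)$ is concave on $x>0$, and
\begin{equation}\label{line}
\max_{x>0}\sqrt x\,(\alpha-\beta x)=\Bigl(\frac{4\alpha^3}{27\beta}\Bigr)^{1/2},
\qquad\text{attained at}\quad x=\frac{\alpha}{3\beta}.
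\end{equation}

\section{Theoretical description of combinations of seeds}

Let $\mathcal L_n$ be the set of real linear combinations of at most $n$ seeds, with arbitrary magic constants. A \emph{knot} of a continuous piecewise linear function of $u$ is a point where the derivative with respect to $u$ jumps. We call the knot positive or negative according to the sign of the jump.

\begin{Th}\label{structure}
A function $S$ belongs to $\mathcal L_n$ if and only if it is continuous and piecewise linear in $u$, satisfies $S(u+2)=S(u)/2$, and has at most $n$ knots in $[0,2)$. If the knots are $\tau_j$ and the jumps are $h_j$, then
\begin{equation}\label{expansion}
S=\sum_j4h_j\,y_{\tau_j}.
\end{equation}
\end{Th}

\begin{proof}
The knots of $y_\tau$ form the set $\tau+2\mathbb Z$. Together with (\ref{scaling}) this proves necessity. At $u=\tau$ the slope of $y_\tau$ changes from $-1/2$ to $-1/4$. Hence the difference of the two sides of (\ref{expansion}) has no knots and is affine. An affine function which is halved by the shift $u\to u+2$ is zero.
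\end{proof}

Thus each magic constant supplies one freely placed knot. A combination with positive weights is convex in $u$. The target $\varphi(u)^{-1/2}$ is not, because it has a concave corner at every integer. The next lemma measures the effect of this corner. Put $\theta=2^{1/3}$ and
\begin{equation}
r=\frac1{\theta+\theta^2},\qquad
x_-=\frac{\theta^2+\theta+2}{6}\simeq0.807887,\qquad
x_+=\frac{\theta^2+\theta+1}{3}\simeq1.282441 .
\end{equation}
The corresponding values of $u$ are $u_-=2x_--2$ and $u_+=x_+-1$, so that $u_+-u_-=2/3$. Let
\begin{equation}
\lambda=\tfrac32u_+\simeq0.423661,\qquad \mu=1-\lambda .
\end{equation}
Then $\lambda u_-+\mu u_+=0$. Finally, let
\begin{equation}
\kappa_*=\frac{4}{27(\theta-1)(2-\theta)^2}\simeq1.040636,\qquad
\eps_*=\eps(\kappa_*)\simeq0.009958 .
\end{equation}

\begin{lem}\label{corner}
If a positive function $S$ satisfies
\begin{equation}\label{three}
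S(0)\le\lambda S(u_-)+\mu S(u_+),
\end{equation}
then $\kappa(S)\ge\kappa_*$. In particular, this holds if $S$ is convex on $[u_-,u_+]$.
\end{lem}

\begin{proof}
Let $\ell(u)=1-ru$. By (\ref{ux}), $\ell=1+2r-2rx$ for $x\in[\frac12,1]$ and $\ell=1+r-rx$ for $x\in[1,2]$. From $\theta^3=2$ we get
\[
r=\frac{\theta-1}{2-\theta},\qquad 1+r=\frac1{2-\theta},\qquad 1+2r=\frac{\theta}{2-\theta}.
\]
Formula (\ref{line}) now gives
\begin{equation}\label{touch}
\sqrt x\,\ell\le\sqrt{\kappa_*}\quad\text{for }x\in[\tfrac12,2],\qquad\text{with equality at }x_-\text{ and }x_+ .
\end{equation}
Let $G=\sup\sqrt x\,S$. Then $S(u_\pm)\le G\,\ell(u_\pm)/\sqrt{\kappa_*}$. Since $\ell$ is affine, (\ref{three}) implies $S(0)\le G/\sqrt{\kappa_*}$. As $u=0$ corresponds to $x=1$, the lemma follows.
\end{proof}

The second lemma is the usual chord estimate. For $q=s^2$ with $s>1$, put
\begin{equation}
K(q)=\frac{4(s^2+s+1)^3}{27s^2(s+1)^2}=\frac{4(s+s^{-1}+1)^3}{27(s+s^{-1}+2)}.
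\end{equation}
This function is increasing, and
\begin{equation}\label{order}
K(\sqrt2)\simeq1.0227<\kappa_*<K(2)\simeq1.0931 .
\end{equation}

\begin{lem}\label{chord}
Let $L$ be the chord of $x^{-1/2}$ over $[x_0,qx_0]$. On this interval $xL^2$ has minimum $1$ and maximum $K(q)$. If $S$ is positive, and is a concave function of $x$ on this interval, then $\kappa(S)\ge K(q)$.
\end{lem}

\begin{proof}
For the first statement we may rescale to $x_0=1$. Then $L=(s^2+s+1-x)/(s^2+s)$, and we apply concavity and (\ref{line}). For the second, normalize $S$ so that the minimum of $xS^2$ on the interval is $1$. Then $S\ge L$ at both ends, and by concavity also between them.
\end{proof}

\section{Minimization of the relative error}

\subsection{Zeroth approximation}

\begin{Th}\label{linear}
For $n\ge2$ the minimum of $\delta(S)$ over $S\in\mathcal L_n$ equals $\eps_n=\eps(\kappa_n)$, where
\begin{equation}
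\kappa_2=\kappa_3=\kappa_*,\qquad
\kappa_n=K\bigl(2^{1/\lfloor n/2\rfloor}\bigr)\quad\text{for }n\ge4 .
\end{equation}
For $n=2,3$ it is attained by a positive multiple of
\begin{equation}\label{best2}
y_{\tau_*}+\sqrt2\,y_{\tau_*-1},\qquad
\tau_*=\sqrt[3]2+\sqrt[3]4-1-\sqrt2\simeq0.4331085 .
\end{equation}
\end{Th}

\begin{proof}
By (\ref{epskappa}) it suffices to minimize $\kappa(S)$ over positive $S\in\mathcal L_n$. Let $m=\lfloor n/2\rfloor$.

Suppose that $\kappa(S)<\kappa_*$. By Lemma~\ref{corner}, $S$ has a negative knot in $(u_-,u_+)$. The function $S(u+1)$ has the same value of $\kappa$, so $S$ also has a negative knot in $(1+u_-,1+u_+)$. These two knots are different modulo $2$, so at most $n-2$ knots in $[0,2)$ are positive. One of the intervals $(0,1)$, $(1,2)$ therefore contains at most $m-1$ positive knots. They divide it into at most $m$ parts. On each part $S$ is concave in $u$, and by (\ref{ux}) also in $x$. On one of the parts $x$ grows by a factor of at least $2^{1/m}$, so $\kappa(S)\ge K(2^{1/m})$ by Lemma~\ref{chord}. We have shown that always
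\[
\kappa(S)\ge\min\{\kappa_*,K(2^{1/m})\},
\]
and by (\ref{order}) the right-hand side is $\kappa_n$.

For $n\ge4$ take the piecewise linear interpolant of $x^{-1/2}$ at the points $x=2^{j/m}$, $j\in\mathbb Z$. These points include all powers of two, so the interpolant is piecewise linear in $u$, with at most $2m$ knots in $[0,2)$. It belongs to $\mathcal L_n$ by Theorem~\ref{structure}, and it attains the bound by Lemma~\ref{chord}.

For $n=2,3$ observe that $\ell(\tau_*)=r(1+\sqrt2)$ and $\ell(\tau_*-1)=\sqrt2\,\ell(\tau_*)$. Hence the conditions
\[
S=\ell\ \text{ on }[\tau_*-1,\tau_*],\qquad S(u+1)=S(u)/\sqrt2
\]
define a continuous function. By Theorem~\ref{structure} it is a positive multiple of (\ref{best2}). The function $xS^2$ has period $1$ in $u$, and by (\ref{touch}) it does not exceed $\kappa_*$. It equals $1$ at $u=0$, and it equals $(1+\tau_*)r^2(1+\sqrt2)^2\simeq1.030$ at $u=\tau_*$ and $u=\tau_*-1$. By concavity of $\sqrt x\,\ell$ on each side of $u=0$, it is at least $1$ everywhere. Thus $\kappa(S)\le\kappa_*$.
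\end{proof}

Rounded to integers, the magic constants in (\ref{best2}) are
\begin{equation}
R_1=\texttt{0x5F5BB80D},\qquad R_2=\texttt{0x5F1BB80D}.
\end{equation}
Expanding $K$ near $q=1$ we also get
\begin{equation}\label{asympt}
\eps_n\sim\frac{3\ln^22}{16\,n^2}\qquad(n\to\infty).
\end{equation}

\subsection{Newton-Raphson corrections}

Day \cite[Section 4.4]{Day} observed that the error of the best correction $S\,p(xS^2)$, with $p$ a polynomial of given degree, is an increasing function of $\kappa(S)$ alone. The combinations of Theorem~\ref{linear} are therefore optimal for all such corrections. For degree one we obtain an explicit formula.

\begin{cor}\label{newton}
For $n\ge2$ the minimum of $\delta\bigl(S(c_0-c_1xS^2)\bigr)$ over $S\in\mathcal L_n$ and $c_0,c_1\in\mathbb R$ equals
\begin{equation}\label{eta}
\frac{(1+\eps_n^2/3)^{3/2}-(1-\eps_n^2)}{(1+\eps_n^2/3)^{3/2}+(1-\eps_n^2)} .
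\end{equation}
\end{cor}

\begin{proof}
If $S$ has a zero, the error is at least $1$. Otherwise scale $S$ so that the range of $g=\sqrt x\,S$ is $[1-\eps,1+\eps]$. The cubic $g(3+\eps^2-g^2)$ equals $2(1-\eps^2)$ at both ends and has the interior maximum $2(1+\eps^2/3)^{3/2}$. A suitable multiple of it equioscillates about $1$ at three points. By the alternation theorem this multiple is optimal, and its error is (\ref{eta}) with $\eps$ in place of $\eps_n$. This expression increases with $\eps$, and the least possible $\eps$ is $\eps_n$.
\end{proof}

Numerical values are collected in Table~\ref{tab}. With two constants, one correction gives $13.7$ correct bits. Thus the $13$ bits obtained in \cite{Switch} by switching can be reached with no case distinction.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c}
$n$ & zeroth approximation & one correction & bits per degree\\ \hline
$1$ & $2.944\cdot10^{-2}$ & $6.50\cdot10^{-4}$ & $5.09$\\
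$2,3$ & $9.958\cdot10^{-3}$ & $7.44\cdot10^{-5}$ & $10.60$\\
$4,5$ & $5.614\cdot10^{-3}$ & $2.36\cdot10^{-5}$ & $12.35$\\
$6,7$ & $2.499\cdot10^{-3}$ & $4.68\cdot10^{-6}$ & $13.59$
\end{tabular}
\caption{Optimal errors with $n$ magic constants. The errors for $n=1$ are known \cite{Day}. The last column comes from Theorem~\ref{rate}.}
\label{tab}
\end{table}

\subsection{Corrections of higher degree}

A correction may also use the seeds separately. Given $n$ seeds, let $V_k$ be the real span of the monomials
\begin{equation}
x^j\cdot(\text{a product of $2j+1$ of the seeds, repetitions allowed}),\qquad 0\le j\le k .
\end{equation}
These are the monomials which are halved by the substitution $x\to4x$. We call $k$ the degree of the correction. For $n=1$ the space $V_k$ consists of the corrections $y\,p(xy^2)$, $\deg p\le k$, of \cite{Day}. Let $\delta_{n,k}$ be the infimum of $\delta(P)$ over all choices of the $n$ seeds and all $P\in V_k$.

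We will use Bernstein's theorem in the following form \cite[Theorem 8.2]{Tref}. Let $J=[x_0,s^2x_0]$ with $x_0>0$, $s>1$, and let $\Omega$ be the interior of the ellipse which has foci at the ends of $J$ and passes through $0$. If $f$ is holomorphic in $\Omega$, then the errors $E_d$ of its best uniform approximations on $J$ by polynomials of degree $d$ satisfy $\limsup E_d^{1/d}\le(s-1)/(s+1)$.

\begin{Th}\label{rate}
For fixed $n\ge2$ let $m=\lfloor n/2\rfloor+1$, $s=2^{1/(2m)}$ and $w=(s-1)/(s+1)$. Then
\begin{equation}
\lim_{k\to\infty}\delta_{n,k}^{1/k}=w^3,\qquad\text{whereas}\qquad
\lim_{k\to\infty}\delta_{1,k}^{1/k}=17-12\sqrt2 .
\end{equation}
\end{Th}

\begin{proof}
\emph{Lower bound.} One of the intervals $0<u<1$, $1<u<2$ contains at most $m-1$ knots of the seeds. So all seeds are affine in $x$ on some interval $[x_0,s^2x_0]$, and there $P\in V_k$ is a polynomial of degree at most $3k+1$. Parametrize this interval by $x=c\,|1-we^{i\vartheta}|^2$. Then
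\[
\sqrt{c/x}=\Bigl|\sum_{j\ge0}b_jw^je^{ij\vartheta}\Bigr|^2,\qquad
b_j=4^{-j}\binom{2j}{j}\ge\frac1{2j+1}.
\]
The Fourier coefficient of index $3k+2$ of this function is at least $b_{3k+2}w^{3k+2}$, while that of $P$ is zero. Since $|\sqrt c\,P-\sqrt{c/x}|\le\delta(P)/(1-w)$, we get
\begin{equation}\label{lower}
\delta_{n,k}\ge\frac{(1-w)\,w^{3k+2}}{6k+5}.
\end{equation}

\emph{Choice of the seeds.} For the upper bound take the pairs $y_\tau,y_{\tau+1}$ with $\tau=2^{j/m}-1$, $1\le j\le m-1$. These are at most $n$ seeds. They are affine in $x$ on each of the intervals $J_i=[2^{i/m},2^{(i+1)/m}]$, $0\le i<2m$, which cover $[1,4]$. For a polynomial $Q$ in $x$ and the seeds, let $Q^{(i)}$ be the polynomial in $x$ which agrees with $Q$ on $J_i$. Let $e_i=\lfloor i/m\rfloor\in\{0,1\}$ and $V=\bigcup_kV_k$.

By (\ref{seed}), on $J_i$ a seed $y=y_\tau$ is a power of two times $u_0-u$, where $u_0\equiv\tau\pmod2$ and $2\le u_0-u\le4$. Hence
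\begin{equation}\label{zero}
y^{(i)}=2^\nu(\xi-x),\qquad\nu\in\mathbb Z,\qquad\xi\ge2\max J_i ,
\end{equation}
and for the two seeds of a pair the zeros $\xi$ differ by exactly $2^{e_i}$. In particular, every pair has linear combinations $U_i,W_i$ which are equal to $1$ and $x$, respectively, on $J_i$.

\emph{Separation of the intervals.} Let $i\ne j$. The slopes of the seeds with respect to $x$ are nondecreasing, and at each common endpoint of two intervals at least one of them jumps. So there is a pair $y,y'$ with $y^{(i)}\ne y^{(j)}$. Form $U=U_j$ and $W=W_j$ from this pair, and put
\[
Z_{ij}=xU(W-xU^3).
\]
Clearly $Z_{ij}^{(j)}=0$. Suppose that also $Z_{ij}^{(i)}=0$. Since $U^{(i)}\ne0$, a comparison of degrees gives $U^{(i)}=c$ and $W^{(i)}=c^3x$ for a constant $c\ne0$. Then $y^{(i)}(x)=c\,y^{(j)}(c^2x)$, and the same holds for $y'$. The slopes in (\ref{zero}) show that $c^3$ is an integer power of two. The distances between the zeros give $c^2=2^{e_j-e_i}\in\{\frac12,1,2\}$. So $c=c^3/c^2$ is an integer power of two, which forces $c=1$, a contradiction.

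Now fix any seed $y$ and put $\Pi_i=y\prod_{j\ne i}Z_{ij}$. Then $\Pi_i\in V$, $\Pi_i^{(i)}\ne0$, and $\Pi_i^{(j)}=0$ for $j\ne i$.

\emph{Removal of poles.} Let $\Omega_i$ be the elliptic domain associated with $J_i$. By (\ref{zero}) it lies in the open disc with diameter $[0,\xi]$. In this disc $\arg x$ and $\arg(\xi-x)$ have opposite signs and moduli below $\pi/2$. Therefore $z=x(y^{(i)})^2$ avoids $(-\infty,0]$, and $y^{(i)}z^{-1/2}=x^{-1/2}$ in $\Omega_i$, with principal branches. By Runge's theorem there are real polynomials $p_\nu(z)$ converging to $z^{-1/2}$ locally uniformly in $\mathbb C\setminus(-\infty,0]$. The functions $P_\nu=y\,p_\nu(xy^2)\in V$ then satisfy $P_\nu^{(i)}\to x^{-1/2}$ locally uniformly in every $\Omega_i$.

To each $P\in V$ assign the finite list of derivatives of $P^{(i)}$ at the zeros of $\Pi_i^{(i)}$ in $\Omega_i$, for all $i$ and all orders below the multiplicity of the zero. This is a linear map into a finite-dimensional space, so its image is closed. Hence some $\bar P\in V$ has the same list as $x^{-1/2}$. This means that the functions
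\[
f_i=\bigl(x^{-1/2}-\bar P^{(i)}\bigr)/\Pi_i^{(i)}
\]
are holomorphic in $\Omega_i$.

\emph{Upper bound.} By Bernstein's theorem there are real polynomials $q_i$ of degree at most $3k$ with $|f_i-q_i|\le(w^3+o(1))^k$ on $J_i$. On $J_i$ the expressions $xU_i^2$, $xU_iW_i$, $xW_i^2$ equal $x$, $x^2$, $x^3$. Hence $q_i=Q_i^{(i)}$, where $Q_i$ is a polynomial of degree at most $k$ in these three expressions. The function
\[
P=\bar P+\sum_i\Pi_iQ_i
\]
belongs to $V_{k+k_0}$, with $k_0$ independent of $k$. On $J_i$ we have $P-x^{-1/2}=\Pi_i^{(i)}(q_i-f_i)$. The relative error is invariant under $x\to4x$, so $\delta(P)\le(w^3+o(1))^k$. Together with (\ref{lower}) this proves the first limit.

For $n=1$ we approximate $z^{-1/2}$ by polynomials of degree $k$ on the range of $z=xy^2$. The least ratio of the endpoints of this range is $9/8$. The Fourier estimate above and Bernstein's theorem, with $s^2=9/8$, give the limit $(s-1)/(s+1)=17-12\sqrt2$.
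\end{proof}

Theorem~\ref{rate} compares corrections of equal degree. It does not compare operation counts, and a correction in several seeds has more coefficients.

\section{Minimization with restricted operations}

\subsection{Programs without subtraction}

Here we admit more general seeds. A \emph{seed of exponent $-p$}, where $p>0$ is real, is a function $\varphi(c-pu)$ with $c\in\mathbb R$. It is the magic-constant approximation of a multiple of $x^{-p}$ \cite{Blinn,Day}. A program which applies additions and multiplications to $x$, to such seeds and to nonnegative constants computes a polynomial with nonnegative coefficients. Such a polynomial need not be convex in $u$. We will show that it nevertheless satisfies (\ref{three}) whenever its relative error is bounded.

\begin{Th}\label{barrier}
Let $P$ be a polynomial with nonnegative coefficients in $x$ and in finitely many seeds of arbitrary negative exponents. Then $\delta(P)\ge\eps_*$. Equality is attained by a multiple of (\ref{best2}).
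\end{Th}

Put
\begin{equation}
a=\frac{2\lambda x_-}{1+\lambda}\simeq0.48083,\qquad
b=\frac{\mu x_+}{1+\lambda}\simeq0.51917 .
\end{equation}
Then $a+b=1$, because $\lambda(2+u_-)+\mu(1+u_+)=1+\lambda$. Put also
\begin{equation}\label{Dgamma}
D=\ln(1+\lambda)-a\ln2\simeq0.0199,\qquad
\gamma=a\ln x_-+b\ln x_+\simeq0.0266 .
\end{equation}

\begin{lem}\label{gm}
Every seed $y$ of exponent $-p$ satisfies
\[
y(u_-)^a\,y(u_+)^b\ge e^{-2pD/3}\,y(0).
\]
\end{lem}

\begin{proof}
Let $v=c-pu_+$ and $d=2p/3$. We have to show that
\begin{equation}\label{Delta}
\Delta:=\ln\varphi(v+\lambda d)-a\ln\varphi(v+d)-b\ln\varphi(v)\le dD .
\end{equation}
We may assume $0\le v<1$.

Let first $d\le1$, and put $t=\varphi(v+d)/\varphi(v)$. The value $\varphi(v+d)$ is $1+v+d$ or $2(v+d)$, and both numbers are at most $(1+v)(1+d)$. So $1\le t\le1+d$. Convexity of $\varphi$ gives
\[
\Delta\le\psi(t):=\ln(\mu+\lambda t)-a\ln t .
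\]
On $[1,2]$ we have $t^2\psi''(t)\ge a-(2\lambda/(1+\lambda))^2>0.12$. Thus $\psi$ is convex, with $\psi(1)=0$ and $\psi(2)=D$. Hence $\Delta\le(t-1)D\le dD$.

Now let $d\ge1$, and put $\sigma(v)=\ln\varphi(v)-v\ln2$. This function has period $1$, vanishes at the integers and is concave on $[0,1]$. Moreover,
\[
\sigma(\tfrac12)\simeq0.0589,\qquad\sigma(\lambda)\simeq0.0596,\qquad\sigma'(\lambda)\simeq0.0093 .
\]
Let $\|\cdot\|$ denote the distance to the nearest integer. Concavity gives
\[
\sigma(v)\ge0.1\,\|v\|,\qquad\sigma(\lambda+h)\le\sigma(\lambda)+0.02\,\|h\| .
\]
For the second inequality, reduce $h$ to $[-\lambda,1-\lambda]$, use the tangent at $\lambda$, and note that $h\le2\|h\|$ on this interval. Taking $h=v+\lambda(d-1)$ we get
\[
\sigma(v+\lambda d)\le\sigma(\lambda)+0.02\,\|v\|+0.02\,(d-1)\le b\,\sigma(v)+d\,\sigma(\lambda).
\]
Therefore
\begin{align*}
\Delta&=\sigma(v+\lambda d)-a\,\sigma(v+d)-b\,\sigma(v)+(\lambda-a)d\ln2\\
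&\le d\bigl(\sigma(\lambda)+(\lambda-a)\ln2\bigr)=dD .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{barrier}]
We may assume $\delta(P)<1$. Let $M=x^k\prod_jy_j$ be a monomial occurring in $P$, where $y_j$ has exponent $-p_j$. The ratio of $M$ to $x^{k-\sum p_j}$ lies between two positive constants. The function $\sqrt x\,P$ is bounded on $(0,\infty)$ and there is no cancellation, so $\sum p_j=k+\frac12$.

Inequality (\ref{three}) is preserved by nonnegative combinations. By Lemma~\ref{corner} and (\ref{epskappa}), it is enough to prove it for $M$.

If $k=0$, then $M$ is a product of positive, decreasing, convex functions of $u$. Such a product is convex, and (\ref{three}) follows.

If $k\ge1$, the weighted inequality of arithmetic and geometric means and Lemma~\ref{gm} give
\begin{align*}
\lambda M(u_-)+\mu M(u_+)
&\ge(\lambda/a)^a(\mu/b)^b\,M(u_-)^aM(u_+)^b\\
&\ge e^{D-\gamma}\,e^{k\gamma-(2k+1)D/3}\,M(0)\\
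&=e^{(k-1)(\gamma-2D/3)}\,M(0).
\end{align*}
By (\ref{Dgamma}) we have $\gamma>2D/3$, so the last expression is at least $M(0)$. The statement about equality is part of Theorem~\ref{linear}.
\end{proof}

\subsection{Programs without multiplication}

A sum of seeds with signs $\pm1$ can be computed by additions and a single subtraction. Such sums pass the barrier and converge at the same order as general linear combinations.

\begin{Th}\label{adders}
There are constants $C_1,C_2>0$ such that for every $n\ge1$ the infimum of $\delta(S)$ over all sums $S=\sum\pm y_{\tau_j}$ of at most $n$ terms lies between $C_1n^{-2}$ and $C_2n^{-2}$.
\end{Th}

\begin{proof}
The lower bound follows from Theorem~\ref{linear} and (\ref{asympt}). For the upper bound let $F=\varphi^{-1/2}$ and $h=2^{-k}$, $k\in\mathbb N$. On $[0,2)$ let $g$ be $F'$ rounded to the nearest multiple of $h$. Extend $g$ by $g(u+2)=g(u)/2$, and put $S(u)=-\int_u^\infty g$.

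On $[0,2)$ we have $g-F'=\omega(F')$, where the sawtooth function $\omega$ has a primitive $H$ with $|H|\le h^2/8$. On each of the intervals $(0,1)$, $(1,2)$ the function $1/F''$ is bounded and monotone. Since $g-F'=(H\circ F')'/F''$, integration by parts shows that the integral of $g-F'$ over any subinterval is $O(h^2)$. The contributions of the subsequent periods form a geometric series. So $|S-F|=O(h^2)$ on $[0,2]$, and $\delta(S)=O(h^2)$.

The jumps of $g$ in $[0,2)$, including those at $0$ and $1$, are integer multiples of $h$, and the sum of their moduli is $O(1)$. By Theorem~\ref{structure}, $S$ is a signed sum of $O(1/h)$ terms $4h\,y_\tau$. By (\ref{scaling}) each of these terms is itself a seed. Choosing $h$ of order $1/n$ completes the proof.
\end{proof}

\section{Minimization for the sum of two seeds}

\subsection{Zeroth approximation}

The cheapest use of a second constant is to add two seeds without any weights.

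\begin{Th}\label{plain}
The minimum of $\delta(y_\tau+y_{\tau'})$ over $\tau,\tau'\in\mathbb R$ is the positive root $\eps_+\simeq0.0153743$ of the equation
\begin{equation}\label{cubic}
16\bigl(\tfrac74-\eps\bigr)^3=81(1+\eps)^2 .
\end{equation}
\end{Th}

\begin{proof}
Let $S=y_\tau+y_{\tau'}$ and suppose that $\delta=\delta(S)\le0.016$. Let $-\beta$ be the right derivative of $S$ at $u=0$. By convexity, $S(u)\ge1-\delta-\beta u$ for all $u$. The number $\beta$ is a sum of two integer powers of two, so $\beta\le5/16$ or $\beta\ge3/8$.

In the first case $S\ge\frac{21}{16}-\delta-\frac5{16}x$ for $x\in[1,2]$. Then (\ref{line}) gives $\frac{64}{135}(\frac{21}{16}-\delta)^3\le(1+\delta)^2$. This is impossible, because the left-hand side exceeds $1.033$ and the right-hand side does not.

In the second case $S\ge\frac74-\delta-\frac34x$ for $x\in[\frac12,1]$. Then (\ref{line}) gives $16(\frac74-\delta)^3\le81(1+\delta)^2$, that is, $\delta\ge\eps_+$.

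To attain the bound, put $A=1-\eps_+$, $C=A-\frac9{256}$ and $t=8A-\frac{105}{16}\simeq1.314506$. Define a continuous function $S$ by $S(u+2)=S(u)/2$ and the following table, in which decimal values are rounded.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
\text{range of }x& S=\alpha-\beta x& xS^2\text{ at the left end}&4\alpha^3/(27\beta)\\ \hline
{[1,\frac{41}{32}]}&A+\frac38-\frac38x&A^2&0.993\\
{[\frac{41}{32},2]}&C+\frac14-\frac14x&0.990&1.023\\
{[2,2t]}&C-\frac18x&0.979&1.014\\
{[2t,4]}&\frac12A+\frac38-\frac3{32}x&1.013&(1+\eps_+)^2
\end{array}
\]
Here $A^2\simeq0.969$ and $(1+\eps_+)^2\simeq1.031$, so $\delta(S)\le\eps_+$ by concavity and (\ref{line}). The knots in $[0,2)$ are $9/32$ and $t$, with jumps $1/8$ and $1/16$. By Theorem~\ref{structure} and (\ref{scaling}), $S=y_{9/32-2}+y_{t-4}$.
\end{proof}

The corresponding magic constants, rounded to integers, are
\begin{equation}\label{plainR}
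R_1=\texttt{0x5ED20000},\qquad R_2=\texttt{0x5E9420DD}.
\end{equation}

\subsection{Newton-Raphson corrections}

The classical correction $y\to y(3-xy^2)/2$ maps a relative error $\delta$ to $-\delta^2(3+\delta)/2$. For the optimal sum of Theorem~\ref{plain}, the errors after zero, one and two corrections are therefore at most
\[
1.54\cdot10^{-2},\qquad3.57\cdot10^{-4},\qquad1.91\cdot10^{-7}.
\]
The optimal values for one constant are $3.42\cdot10^{-2}$, $1.75\cdot10^{-3}$ and $4.60\cdot10^{-6}$ \cite{Moroz}.

The code \textit{InvSqrtSum} uses instead a correction with leading coefficient $-1$, a device from \cite{Day} which saves a multiplication. Its analysis includes round-off errors.

\begin{Th}\label{code}
In IEEE 754 single precision with rounding to nearest, the relative error of \textit{InvSqrtSum} is less than $1.87\cdot10^{-4}$ for every positive normal $x$.
\end{Th}

\begin{proof}
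By (\ref{seed}) and (\ref{scaling}), in exact arithmetic line \textit{5} computes $S=(y_{5/8}+y_{13/8})/4$. Its pieces are as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
\text{range of }x& S=\alpha-\beta x& xS^2\text{ at the left end}&4\alpha^3/(27\beta)\\ \hline
{[1,\frac{13}8]}&\frac{33}{32}-\frac14x&(\frac{25}{32})^2\simeq0.6104&\frac{1331}{2048}\simeq0.6499\\
{[\frac{13}8,2]}&\frac{119}{128}-\frac3{16}x&0.6348&0.6349\\
{[2,\frac{13}4]}&\frac{95}{128}-\frac3{32}x&0.6154&0.6460\\
{[\frac{13}4,4]}&\frac{41}{64}-\frac1{16}x&0.6221&0.6232
\end{array}
\]
So $g=\sqrt x\,S$ lies between $25/32$ and $\sqrt{1331/2048}$. The result of line \textit{6}, multiplied by $\sqrt x$, is $p(g)=g(c_0-g^2)$ with $c_0=1.890115$. The function $p$ is concave for $g>0$. It exceeds $0.999815$ at both ends of the interval, and its maximum is $2(c_0/3)^{3/2}<1.000186$. Thus the error in exact arithmetic is below $1.86\cdot10^{-4}$.

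All intermediate floating-point values are normal numbers. The discarded bit and the rounding in line \textit{5} change $g$ by less than $2\cdot2^{-24}$, and $|p'|<0.07$ near the interval. Five roundings remain: the constant, three products and one difference. Since $c_0/(c_0-g^2)<1.53$, each changes the result by a relative amount below $1.6\cdot2^{-24}$. The total effect is below $10^{-6}$.
\end{proof}

\section{Conclusions}

We have determined, in exact arithmetic, how much is gained from $n$ magic constants in linear combinations, in polynomial corrections of growing degree, and in programs without floating-point subtraction. In each case the largest step is from one constant to two. In the last case two constants are already optimal. The obstruction is the corner of the floating-point encoding at the powers of two, which costs exactly $\eps_*\simeq0.996\%$.

The lower bounds assume that all seeds are computed from the input. They do not cover branches, divisions, or bit manipulations of intermediate results. The error bound for \textit{InvSqrtSum} is analytical, and we have not measured its running time. The code is intended for platforms where multiplications are the main cost. Where further multiplications are cheap, a quadratic correction of one seed \cite{Day} is more accurate.

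\begin{thebibliography}{9}

\bibitem{Blinn} J.~F. Blinn, Floating-point tricks, \emph{IEEE Computer Graphics and Applications} 17(4) (1997) 80--84.

\bibitem{Lomont} C. Lomont, Fast inverse square root, technical report, Purdue University, 2003.

\bibitem{WMC} C.~J. Walczyk, L.~V. Moroz, J.~L. Cie\'sli\'nski, Improving the accuracy of the fast inverse square root by modifying Newton--Raphson corrections, \emph{Entropy} 23 (2021) 86. See also arXiv:1802.06302.

\bibitem{Day} M. Day, Generalising the fast reciprocal square root algorithm, arXiv:2307.15600 (2023).

\bibitem{Moroz} L.~V. Moroz, C.~J. Walczyk, A. Hrynchyshyn, V. Holimath, J.~L. Cie\'sli\'nski, Fast calculation of inverse square root with the use of magic constant -- analytical approach, arXiv:1603.04483 (2016).

\bibitem{Two} O. Horyachyy, L. Moroz, V. Otenko, Simple effective fast inverse square root algorithm with two magic constants, \emph{International Journal of Computing} 18 (2019) 461--470.

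\bibitem{Switch} L.~V. Moroz, V.~V. Samotyy, O.~Y. Horyachyy, Modified fast inverse square root and square root approximation algorithms: the method of switching magic constants, \emph{Computation} 9 (2021) 21.

\bibitem{Tref} L.~N. Trefethen, \emph{Approximation Theory and Approximation Practice}, SIAM, 2013.

\end{thebibliography}

\end{document}
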